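\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Two-Thirds Law for Blind Search with Monotone Cue Release\\ in the One-Dimensional Continuum Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A searcher repelled by its own trail explores faster, but a finite supply of cue can leave it stuck behind a barrier of its own making. We determine how much such a searcher can gain when it is blind, that is, when it releases the cue on a schedule fixed in advance. We treat the true self-avoiding walk on a segment of length $L$, with supply $rL$ and release rates $O(1/L)$, taking first $L$ and then $r$ large. We prove that the best monotone schedule reduces the mean first-passage time by a factor $r^{2/3}$, up to logarithms, and that a bounded number of monotone pieces cannot improve this exponent. Two successive rates attain it, whereas the best constant rate gains a factor of order $r^{1/2}$. Rare events set these exponents: a constant rate can shorten the typical search by a factor of order $r$ while making the mean exponentially long. The main tool is an explicit approximate martingale, an averaged exit probability in a Gaussian random potential, which remains usable when the rate changes in time.
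\end{abstract}

\maketitle

Remembering where one has been is a basic way to improve a random search \cite{Benichou,MeyerRieger}. An agent can keep this memory in its environment by depositing a repulsive cue. Meyer recently asked how the cue should be spent when its supply is finite \cite{Meyer,MeyerLong}. For an informed searcher, which knows its position, he found protocols whose mean first-passage time (MFPT) decreases exponentially with the supply. For a blind searcher, which follows only a clock, he optimized a two-parameter family of schedules and observed a much weaker gain. He attributed this to self-trapping \cite{Grassberger}. The size of the blind gain remained unknown, as did the extent to which its weakness is due to the chosen family.

The underlying process is the true self-avoiding walk \cite{APP}. At a constant deposition rate, its $t^{2/3}$ spreading has been proved for bond repulsion and for a continuous-time version, using the Markov property of the local time in space \cite{Toth,TothWerner,TothVeto,KP}. Ray--Knight methods also describe Brownian motion with a local-time drift \cite{NRW}, tails of the limiting motion \cite{Dumaz}, and splitting probabilities \cite{Bremont}. Other results rely on a stationary initial cue field \cite{TTV,GG}. A schedule destroys both the spatial Markov property and stationarity. Moreover, the MFPT involves the exponential of the barriers left behind, so a scaling limit for typical paths would not determine it. Here we obtain the optimal exponent directly, in the site-repulsion model of Ref.~\cite{Meyer}.

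The searcher $X_n$ starts at $0$ on the sites $0,\dots,L$, with cue field $c\equiv0$. We measure the cue in units of $\beta^{-1}$, where $\beta$ is the repulsion strength. At step $n\ge0$ the searcher adds an amount $a_n\ge0$ to $c_x$ at its current site $x$. It then attempts a jump $\xi_n=\pm1$ with probability
\begin{equation}
\PP(\xi_n=\pm1\mid\text{past})=\frac1{1+e^{\pm g}},\qquad g=c_{x+1}-c_{x-1}.
\end{equation}
The origin is reflecting: we set $c_{-1}=c_0$ and reject jumps to $-1$. The search ends at the first hitting time $T$ of $L$. We write $\bar T=\E T$, which equals $L(L+1)$ without cue.

An \emph{$(r,m,K)$-schedule}, with $K\ge1$, is a deterministic sequence such that
\begin{equation}
\sum_n a_n\le rL,\qquad a_n\le K/L,
\end{equation}
and such that time splits into at most $m$ intervals on each of which $a_n$ is monotone. Rates of order $1/L$ correspond to the continuum limit, in which a supply of order $L$ is released over the diffusive time $L^2$. The cap $K$ is arbitrary and does not enter our bounds. In this regime, the schedules of Ref.~\cite{Meyer}, whose rate is a power of the remaining supply, are included. A \emph{constant-rate schedule} releases the whole supply at a single rate, starting at time $0$.\\

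{\it Blind strategies} -- Our result is the following.

\begin{theorem}
There are absolute constants $C$ and $r_0$ such that the following statements hold for $r\ge r_0$, once $L$ is large enough in terms of $r$, $m$ and $K$.
\begin{enumerate}
\item[(a)] If $\ln m\le r^{2/3}$, every $(r,m,K)$-schedule satisfies
\begin{equation}
\bar T\ge\frac{L^2}{C\,m\,r^{2/3}\ln r}.
\end{equation}
\item[(b)] There is a non-increasing $(r,1,r^{4/3})$-schedule, made of two successive rates, with
\begin{equation}
\bar T\le\frac{CL^2(\ln r)^{1/6}}{r^{2/3}}.
\end{equation}
\item[(c)] If $K\ge r$, the least MFPT among constant-rate schedules with rate at most $K/L$ lies between $L^2/(C\sqrt r)$ and $CL^2/\sqrt r$.
\item[(d)] There is a constant-rate schedule, with rate of order $r^2/L$, for which $\PP(T\le CL^2/r)\ge0.9$ and yet $\bar T\ge L^2\exp(r^{3/2}/C)$.
\end{enumerate}
\end{theorem}

The complete proof is in the End Matter. Its mechanism is as follows. A searcher depositing at rate $\delta$ for a time $t\gg\delta^{-2}$ typically advances by $\delta^{1/3}t^{2/3}$. Occasionally it stays within a distance of order $\sqrt t$ and builds a barrier of height of order $\delta\sqrt t$. This is exponentially unlikely, but the resulting delay has a larger exponent. The remaining cue can compensate only for barriers of height of order $r$. A useful schedule must therefore keep $\delta\sqrt t\lesssim r$. The advance is then at most of order $r^{1/3}\sqrt t$, and crossing the segment takes a time of order $L^2r^{-2/3}$.

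Up to logarithms, the schedule in (b) first deposits at rate $r^{4/3}/L$ for a time $L^2r^{-2/3}$. This stage uses only a fraction of about $r^{-1/3}$ of the supply and almost always finds the target. The rest is released at a rate of order $r/L$, and serves to rescue the rare trapped trajectories.\\

{\it Relative performance} -- Informed protocols reach an MFPT of order $L^2e^{-r}$ \cite{Meyer}. By (a), the gap between informed and blind search is therefore exponential in $r$ for all continuum schedules with a bounded number of monotone pieces. A superpolynomial blind gain would need superpolynomially many pieces. Parts (b) and (c) show that faster deposition at early times, as observed in Ref.~\cite{Meyer}, improves the exponent itself. Part (d) quantifies the conflict between speeding up typical trajectories and controlling the mean.\\

{\it Outlook} -- We have not determined the logarithmic correction. Nor do we determine the optimum for deposits much larger than $1/L$, or the optimal exponent when the number of pulses grows as a power of $r$. The observable introduced in Eq.~(\ref{Q}) below needs neither stationarity nor a spatial Markov property, and may be useful for these questions too.

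\section*{End Matter}

{\it Notation} -- The letter $C$ denotes an absolute constant that may change from line to line. The symbols $O$ and $o$ refer to $L\to\infty$ with all other parameters fixed. They are uniform over sites and over $(r,m,K)$-schedules. Lengths of order $L$ and times of order $L^2$ are rounded to integers without comment. The field at time $n$ is the field before deposit $n$, and $T_x$ is the first hitting time of $x$. Set
\begin{equation}
\rho_j=e^{c_j+c_{j+1}},\qquad \nu_x=\left(\rho_{x-1}^{-1}+\rho_x^{-1}\right)^{-1}.
\end{equation}
We view $\rho_j\ge1$ as the resistance of the bond $(j,j+1)$. From $x$, the searcher chooses an adjacent bond $j$ with probability $\nu_x/\rho_j$. The \emph{local time} $\lambda_y(n)$ is the sum of $\nu_y$, evaluated after the deposit, over all steps made from $y$ before time $n$. Since the field is bounded, $\bar T<\infty$. In a frozen field the mean time from $x$ to $L$ is
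\begin{equation}\label{frozen}
\sum_{j=x}^{L-1}\rho_j\sum_{i=0}^j\nu_i^{-1}\le2L\sum_{j=0}^{L-1}\rho_j.
\end{equation}

{\it Smoothness of the cue field} -- Let $e_j=c_{j+1}-c_j$ for $0\le j<L$. Let $\zeta$ be the minimum of $T$ and the first time at which $\max_j|e_j|>L^{-1/12}$.

\begin{lemma}\label{smooth}
For large $L$, $\E[\exp(2\max_xc_x(T));\zeta<T]\le\exp(-L^{1/3})$.
\end{lemma}

\begin{proof}
Put $\bar e_j(n)=\sum_{k<n}a_k\xi_k\one\{X_k\in\{j,j+1\}\}$ for $j\ge0$, and $\bar e_{-1}=0$. For every step,
\[
\one\{X_k=j+1\}-\one\{X_k=j\}=\xi_k\one\{X_k\in\{j,j+1\}\}-2\left(\one\{X_{k+1}>j\}-\one\{X_k>j\}\right).
\]
The schedule has total variation $O(1/L)$, so summation by parts gives $e_j=\bar e_j+O(1/L)$. At the current site $x$, the quantity $\bar g=\bar e_{x-1}+\bar e_x$ thus equals $g+O(1/L)$.

The energy $\mathcal E=\sum_j\bar e_j^2$ increases in one step by at most $2a_n\xi_n\bar g+2a_n^2$. With $\theta=La_n/2K\le1/2$, the conditional mean of $e^{\theta\bar g\xi_n}$ is $\cosh(\theta\bar g-g/2)/\cosh(g/2)\le e^{O(a_n)}$. Hence $\exp(L\mathcal E/4K-O(1)\sum_{k<n}a_k)$ is a supermartingale. Outside an event of probability $e^{-(2r+1)L}$, we therefore have $\sum_je_j^2=O(1)$ at all times. As $c_L=0$, the Cauchy--Schwarz inequality then gives
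\[
\max_xc_x^{3/2}\le\tfrac32\sum_j|e_j|\sqrt{c_j+c_{j+1}}=O(\sqrt L).
\]

Next, for either sign, let $V=\sum_{j=0}^{L-1}\exp[\pm(-1)^j\sqrt L\,\bar e_j-K(c_j+c_{j+1})]$. A step from $x\ge1$ affects only the terms $j=x$ and $j=x-1$, which we call $e^p$ and $e^q$. With $s=\pm(-1)^x$ we have $p-q=s\sqrt L\,\bar g-Kg$. After the step their sum has mean
\[
e^{-Ka_n}\left[(e^p+e^q)\cosh(\sqrt La_n)-s(e^p-e^q)\tanh(g/2)\sinh(\sqrt La_n)\right].
\]
The second contribution is nonpositive unless $g=O(1/L)$, in which case it is $o(a_n)(e^p+e^q)$. Since $\cosh(\sqrt La_n)\le e^{Ka_n/2}$, the mean does not increase. At $x=0$ the term $e^q$ is absent. The second contribution is then positive only if $sg<0$, and in that case it is $O(a_n)$ because $p\le-\sqrt L|g|+o(1)$.

It follows that $\PP(\sup V>e^{L^{2/5}})=O(L)e^{-L^{2/5}}$. Outside the exceptional events, $\max|e_j|=O(L^{-1/10})$ at all times, so $\zeta=T$. The expectation in the lemma is thus at most $e^{-L}+O(L)\exp[O(L^{1/3})-L^{2/5}]$.
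\end{proof}

Before $\zeta$, adjacent resistances have ratio $1+o(1)$. In a step from $x$ we consequently have
\begin{equation}\label{local}
\nu_x=\left(\tfrac12+o(1)\right)\rho_x=\left(\tfrac12+o(1)\right)e^{2c_x},\qquad \Delta e^{2c_x}=(4+o(1))\,a_n\,\Delta\lambda_x.
\end{equation}

{\it Size of the barriers} -- Let $Z_n=\sum_{j=0}^{L-1}\rho_j$, evaluated at time $n\wedge\zeta$. From now on $\delta$ denotes a positive number with $\delta=O(1/L)$.

\begin{lemma}\label{moment}
(i) If $a_n\le\delta$ for all $n\ge s$, then $\E Z_\infty^2\le2e^{80\delta L}\E Z_s^2$.
(ii) If $a_n=\delta$ for $n<t$, where $\delta^{-2}\le t\le L^2$, then $\E Z_t^2\le L^2e^{C\delta\sqrt t}$.
\end{lemma}

\begin{proof}
Stop the walk at $\zeta$. Fix $0\le y<z\le L$, and put $\psi_j=e^{40\delta(j-y)}$ and $S=\sum_{j=y}^{z-1}\psi_j\rho_j$. Let $G$ be the part of this sum with $j\ge X_n$. Steps from outside $[y,z]$ change neither quantity. In a step from $x\in[y,z)$, the deposit raises $S$ by at most $3\delta\psi_x\rho_x$ and $G$ by at most $2\delta\psi_x\rho_x$. The jump lowers the mean of $G$ by $\nu_x(\psi_x-\psi_{x-1})\ge19\delta\psi_x\rho_x$, or by more if $x=y$.

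If $z=L$, set $\Gamma_n=0$. The case $z<L$ is needed only for (ii). There we also stop once $c_z$ exceeds a level $h$. We let $\Gamma_n$ start from $\Gamma_0=4\psi_ze^{2h}(h/\delta+1)$ and drop by $4\psi_ze^{2h}\ge2\psi_z\rho_z$ at each step from $z$. Then $\Gamma_n\ge0$, and such a step raises the mean of $G$ by only $\psi_{z-1}\nu_z$.

In every step from $x\in[y,z]$, the quantity $Y=G+S+\Gamma_n$ thus falls in mean by at least $14\delta\psi_x\rho_x$, while $S$ rises by at most $3\delta\psi_x\rho_x$. Since $S\le Y\le2(S+\Gamma_0)$, the product $Y(S+\Gamma_0)$ is a supermartingale, and
\begin{equation}\label{S2}
\E S_{\rm final}^2\le2\,\E(S_{\rm initial}+\Gamma_0)^2.
\end{equation}
Taking $y=0$ and $z=L$ proves (i).

For (ii), cut the bonds into blocks $[y,y+w)$ with $w=\sqrt t$, and take $h=2\delta w$. We claim that the total resistance of a block at time $t\wedge\zeta$ has second moment at most $w^2e^{C\delta w}$. If $y+2w\ge L$, this is Eq.~(\ref{S2}) with $z=L$. Otherwise, at least half of the sites $z\in[y+w,y+2w)$ have $c_z\le h$, because the total deposit is at most $\delta w^2$. The second moment is then at most twice the average over $z$ of its restriction to $\{c_z\le h\}$, and Eq.~(\ref{S2}) bounds each restriction. Minkowski's inequality over the blocks completes the proof.
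\end{proof}

Part (i) with $\delta=K/L$ shows that $\E Z_\infty=O(L)$ for every schedule.\\

{\it An approximate martingale} -- Fix $0\le y<z\le L$, a rate $a\ge0$, and $B>0$ with $L/B=O(1)$. Let $(W_j)_{j\ge y}$ be an auxiliary Gaussian random walk with $W_y=0$ and centered increments of variance $4a$. Brackets denote the average over $W$ alone. Define
\begin{equation}\label{Q}
Q=\langle q\rangle,\qquad q=\frac{\sum_{j=\max(X_n,y)}^{z-1}\rho_je^{W_j}}{B+\sum_{j=y}^{z-1}\rho_je^{W_j}}.
\end{equation}
Thus $Q$ is an exit probability for a walk in the current cue field plus a Sinai potential \cite{Sinai}. It is the averaged probability of leaving on the left, through an extra resistance $B$, before reaching $z$. The variance $4a$ makes the effects of the deposit and of the jump cancel.

\begin{lemma}\label{mart}
Consider a step $n<\zeta$ from $x<z$, and evaluate $Q$ with $a=a_n$ both before and after it. If $x<y$, then $Q$ is unchanged. If $y<x<z$, its conditional mean change is $o(a_n\rho_x/L)$. If $x=y$, its conditional mean change is $-(1+o(1))\nu_y(1-Q)/B$, and surely $\Delta Q\ge-3\nu_y/B$.
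\end{lemma}

\begin{proof}
The first case is immediate. For $y<x<z$ write $q=A_+e^\eta/(A_-+A_+e^\eta)$, where
\[
\eta=W_x-W_{x-1},\qquad A_-=e^{-W_{x-1}}\Big(B+\sum_{j=y}^{x-1}\rho_je^{W_j}\Big),\qquad A_+=\sum_{j=x}^{z-1}\rho_je^{W_j-W_x}.
\]
The variable $\eta$ is independent of $A_\pm$, and we average over it first. Put $A=A_-+A_+$. The deposit adds $(e^a-1)\rho_{x-1}$ to $A_-$ and $(e^a-1)\rho_x$ to $A_+$. Both are relative changes of size $O(a)$. It therefore changes the average of $q$ by
\[
a\,\frac{\rho_xA_--\rho_{x-1}A_+}{A^2}+o\Big(\frac{a\rho_x}A\Big)=a\rho_x\frac{A_--A_+}{A^2}+o\Big(\frac{a\rho_x}A\Big).
\]
The jump changes $q$ on average by $\nu_x(1-e^\eta)/(A_-+A_+e^\eta)$. Uniformly in $A_\pm$,
\[
\frac{1-e^\eta}{A_-+A_+e^\eta}=-\frac\eta A+\frac{A_+-A_-}{2A^2}\,\eta^2+O\Big(\frac{|\eta|^3e^{C|\eta|}}A\Big).
\]
Since $\langle\eta^2\rangle=4a$ and $\nu_x\sim\rho_x/2$, the two leading terms cancel. The error has the stated size because $\langle1/A\rangle\le\langle e^{W_{x-1}}\rangle/B=O(1/L)$.

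For $x=y$, let $A$ be the denominator of $q$, so that $\langle1/A\rangle=(1-Q)/B$. The deposit raises $q$ by $O(a\rho_y/A)$. The jump lowers it by $\rho_y/A\le3\nu_y/B$ with probability $\nu_y/\rho_y$, and otherwise leaves it unchanged.
\end{proof}

Since $\sum_{n<\zeta}a_n\rho_{X_n}\le Z_\infty$, the errors $o(a_n\rho_x/L)$ have total mean $o(1)$ over the whole search. We call them \emph{negligible}. The next lemma controls a change of rate, uniformly in the cue field.

\begin{lemma}\label{sens}
Let $\sigma=2\sqrt a\le1$, $w=z-y$ and $\Lambda=\ln(e+aw)$. For any cue field and any position below $z$,
\[
\Big|\frac{\partial Q}{\partial\sigma}\Big|\le\frac{C\Lambda}{\sigma+L^{-1/2}}\,Q\ln\frac2Q.
\]
\end{lemma}

\begin{proof}
Jensen's inequality for the probability weight $q/Q$, together with $q\le1$, gives
\begin{equation}\label{jensen}
\langle qV\rangle\le b\,Q\ln(2/Q)\quad\text{whenever }\langle e^{V/b}\rangle\le2.
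\end{equation}
We may assume that the position $x$ is at least $y$. Write $W=\sigma\omega$. Normalize the terms of the denominator of $q$ to probabilities $\pi$, placing $B$ at position $y$. Let $j$ range over the terms of the numerator and $i$ over the others. Then $\partial_\sigma q=\sum_{i,j}\pi_i\pi_j(\omega_j-\omega_i)$. If $\sigma^2w\le1$, use $|\partial_\sigma q|\le2q\max|\omega|$ and Eq.~(\ref{jensen}) with $b=C\sqrt w\le C/(\sigma+L^{-1/2})$.

Suppose now that $\sigma^2w>1$, so that $\sigma\ge L^{-1/2}$. For $y\le k<z$ set
\[
D_k=\sqrt{1+\sigma^2|k-x|},\qquad \Xi=\max_k\frac{\sigma|\omega_k-\omega_x|}{D_k},\qquad f_k=\operatorname{sgn}(k-x)\frac{D_k-1}\sigma.
\]
The maximal inequality on dyadic ranges of $\sigma^2|k-x|$ shows that $\Xi$ exceeds $u$ with probability at most $C\Lambda e^{-u^2/4}$. Let $\partial_f$ be the derivative obtained by shifting the increments of $\omega$ by those of $f$. The associated Gaussian variable $\mathcal N=\sum_k(f_{k+1}-f_k)(\omega_{k+1}-\omega_k)$ has variance at most $C\Lambda$. We have $|\partial_f\Xi|\le1$ and $\partial_fq=\sum_{i,j}\pi_i\pi_j(D_i+D_j-2)$. Therefore
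\[
|\sigma\partial_\sigma q|\le\Xi\sum_{i,j}\pi_i\pi_j(D_i+D_j)\le\Xi\,(\partial_fq+2q).
\]
Gaussian integration by parts gives $\langle\Xi\,\partial_fq\rangle=\langle q(\Xi\mathcal N-\partial_f\Xi)\rangle$. Hence $|\sigma\partial_\sigma Q|\le\langle qV\rangle$ with $V=\Xi|\mathcal N|+2\Xi+1$. The bounds on $\Xi$ and $\mathcal N$ allow $b=C\Lambda$ in Eq.~(\ref{jensen}).
\end{proof}

{\it Confinement} -- Put $v_n=\ln(2\sqrt{a_n}+L^{-1/2})$. Call an interval of steps \emph{$(\delta,w)$-flat} if on it $a_n$ is monotone and at most $\delta$, and $v_n$ varies by at most $1/[C_0\ln(e+\delta w)]$. Here $C_0$ is a large absolute constant.

\begin{lemma}\label{confine}
Let $L/w=O(1)$, $\kappa\ge0$, $h\ge-1$ and $B=we^h$. Let $s$ be a stopping time, and let the time $s'>s$ and the event $\mathcal A\subset\{s<\zeta\}$ be determined at time $s$. Suppose that on $\mathcal A$ the site $y=X_s$ lies in $[w,L-w]$, the interval $[s,s')$ is $(\delta,w)$-flat, and $h\le\kappa\sqrt{a_sw}$.

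Set $\Theta=1$ if $|X_n-y|<w$ for all $n\in[s,s')$. Otherwise set $\Theta=\min(1,\Delta\lambda_y/B)$, where $\Delta\lambda_y$ is the local time gained from $s$ until the first exit from $(y-w,y+w)$. Then
\[
\E[\Theta;\mathcal A]\ge C^{-1}e^{-4\kappa^2}\PP(\mathcal A)-o(1).
\]
\end{lemma}

\begin{proof}
Let $Q^+$ be the observable (\ref{Q}) with $z=y+w$ and the current rate, and let $Q^-$ be its mirror image about $y$. Define
\[
M_n^\pm=\tfrac16\left[Q^\pm_n+3(\lambda_y(n)-\lambda_y(s))/B\right].
\]
Stop at the exit, at $s'-1$, at $\zeta$, or when the gain in local time reaches $B/3$. In the last case set $M^\pm=1/3$. Thus $0\le M^\pm\le1/3$ throughout.

At a fixed rate, Lemma~\ref{mart} shows that a step from $y$ decreases neither $M^+$ nor $M^-$. Any other step changes only one of them, with negligible mean. For a change of rate, Lemma~\ref{sens} and the monotonicity of $u\ln(1/u)$ on $[0,1/3]$ give
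\[
|\partial M^\pm/\partial v|\le C\Lambda M^\pm\ln(1/M^\pm),\qquad\Lambda=\ln(e+\delta w).
\]
With this $C$, let $\gamma_n=2\exp(-C\Lambda|v_n-v_s|)$. Replacing $(a_n,\gamma_n)$ by $(a_{n+1},\gamma_{n+1})$ then cannot decrease $(M^\pm)^\gamma$. Flatness gives $1\le\gamma_n\le2$ if $C_0$ is large. By convexity, $(M_n^+M_n^-)^{\gamma_n}$ is a submartingale up to negligible errors.

Unless $\zeta<T$, its final value is at most $\Theta$. Indeed, one of $Q^\pm$ vanishes at the exit, and $\Theta\ge1/3$ in the other cases. To bound its initial value, use $\rho_j\ge1$ and $\sum_je^{W_j}\ge we^{\bar W}$, where $\bar W$ is the average of the $w$ values of $W$. This average is a centered Gaussian variable with variance at least $a_sw$. It is therefore at least $h$ with probability at least $e^{-\kappa^2}/C$, and on that event $q\ge1/2$. Hence $M_s^\pm\ge e^{-\kappa^2}/C$, and the claim follows because $\gamma_s=2$.
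\end{proof}

This lemma yields both a limit on the speed and the cost of self-trapping. Let $I=[L/2,3L/4]$ and
\begin{equation}
\ell(\delta,t)=C_1\big(\sqrt t+\delta^{1/3}t^{2/3}\big),
\end{equation}
where the absolute constant $C_1\ge2$ is chosen in the next proof. A \emph{$(\delta,t)$-window} is a $(\delta,\ell(\delta,t))$-flat interval of at most $t$ steps on which $a_n\ge\delta/2-1/L$. We always assume $L^2/t=O(1)$.

\begin{lemma}\label{speed}
The mean number of sites of $I$ first visited during a deterministic $(\delta,t)$-window $J$ is at most $C\ell(\delta,t)$.
\end{lemma}

\begin{proof}
We may assume that $\ell=\ell(\delta,t)\le L/8$. Put $B=\ell\exp(\sqrt{\delta\ell}/2-1)$ and fix $b\in I$. For $y\in(b,b+\ell]$, set $\Theta_y=1$ if $T_{b+2\ell}\notin J$, and $\Theta_y=\min(1,\lambda_y(T_{b+2\ell})/B)$ otherwise. Apply Lemma~\ref{confine} with $s=T_y$, $w=\ell$, $\kappa=1$ and $s'$ the end of $J$, on the event that $T_b,T_y\in J$ and $T_y<\zeta$. If $T_b\in J$ but $T_y\notin J$, then $\Theta_y=1$. Hence, for an absolute constant $\epsilon>0$,
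\[
\E[\Theta_y;T_b\in J]\ge4\epsilon\,\PP(T_b\in J)-o(1).
\]

Suppose that $T_b,T_{b+2\ell}\in J$ and $\zeta=T$. All visits to $(b,b+\ell]$ before $T_{b+2\ell}$ then occur in $J$. Thus all but $\epsilon\ell$ of these sites receive at most $n_*=t/(\epsilon\ell)$ visits. By Eq.~(\ref{local}), such sites have $\lambda_y\le n_*e^{2\delta n_*}$. Now $n_*\le\ell/(\epsilon C_1^2)$ and $\delta n_*\le\sqrt{\delta\ell}/(\epsilon C_1^{3/2})$. For large $C_1$ this gives $\lambda_y\le\epsilon B$, so the average of $\Theta_y$ over $y$ is at most $2\epsilon$. Consequently
\[
\PP(T_b\in J,\ T_{b+2\ell}\notin J)\ge2\epsilon\,\PP(T_b\in J)-o(1).
\]
Sum over a grid of points $b\in I$ with spacing $\ell$. At most two of the events on the left can occur together. The mean number of grid points first visited in $J$ is therefore at most $C$. Since the sites first visited in $J$ form an interval, the lemma follows.
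\end{proof}

\begin{lemma}\label{trap}
Let $t\le L^2/64$ and $\delta\sqrt t\ge160$. Let $s$ be a stopping time. Let $\mathcal A\subset\{s<\zeta,\,X_s\in I\}$ be an event determined at time $s$, on which $[s,s+t)$ is a $(\delta,t)$-window. Then
\[
\E[T;\mathcal A]\ge\frac L{C\delta}\exp\Big(\frac{\delta\sqrt t}{32}-8r\Big)\PP(\mathcal A)-o(L^2).
\]
\end{lemma}

\begin{proof}
We first show that local time is costly, however the remaining cue is used. The argument adapts the monotone potentials used for walks in changing environments \cite{Davis,ABGK}. Let $\mu_j$ be the minimum of $\sum_{i=0}^j\nu_i^{-1}$ over all fields that dominate the current one and have total at most $rL$. Set $\mu_{-1}=0$. Deposits can only increase $\mu_j$. Testing $\mu_j$ on the minimizer for $\mu_{j-1}$ gives $\mu_j-\mu_{j-1}\le\nu_j^{-1}$. For $L/4\le x<L$, Jensen's inequality gives $\mu_{x-1}\ge xe^{-2rL/x}\ge Le^{-8r}/4$.

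Let $\Psi=\sum_{j=X_n}^{x-1}\rho_j\mu_j$, which vanishes for $X_n\ge x$. Deposits do not decrease it. A jump from $i<x$ changes its mean by $\nu_i(\mu_{i-1}-\mu_i)\ge-1$, and a jump from $x$ changes it by $\nu_x\mu_{x-1}$. As $\Psi_s\ge0=\Psi_T$, optional stopping gives
\begin{equation}\label{cost}
\E[T-s\mid\mathcal F_s]\ge\tfrac14Le^{-8r}\,\E[\lambda_x(T)-\lambda_x(s)\mid\mathcal F_s],
\end{equation}
where $\mathcal F_s$ is the history up to time $s$.

Now take $h=\delta\sqrt t/16\ge10$ and $w=2\sqrt t=32h/\delta\le L/4$. The hypotheses give $\delta\ge4/L$, so $a_n\ge\delta/4$ in the window and $a_sw\ge8h$. Lemma~\ref{confine}, with $\kappa^2=h/8$ and $s'=s+t$, gives $\E[\Theta;\mathcal A]\ge e^{-h/2}\PP(\mathcal A)/C-o(1)$.

Suppose that $\zeta=T$ and that the searcher stays in $(y-w,y+w)$ throughout the window, where $y=X_s$. The average rise of $c$ on these sites is then at least $\delta t/8w=h$. By Eq.~(\ref{local}) and Jensen's inequality, their average gain in local time is at least $(e^{2h}-1)/5\delta\ge we^h=B$. So whether or not the searcher stays, the gain in $\lambda_y$ plus this average gain is at least $B\Theta$ when $\zeta=T$. Equation~(\ref{cost}) and $Be^{-h/2}\ge e^{h/2}/\delta$ finish the proof.
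\end{proof}

{\it Arrival at a constant rate} -- The same observable bounds the search time from above.

\begin{lemma}\label{arrive}
Let $H\ge1$, and let $a_n=\delta=H^2/L$ for $n<t$. Then $\E[t\wedge\zeta]\le CL^2/H$ for large $L$. If $t=2\kappa L^2/H$ with $\kappa\ge1$, then $\PP(\zeta\ge t)\le Ce^{-\kappa^2/8}+CHe^{-\kappa H}+o(1)$.
\end{lemma}

\begin{proof}
Fix $u\ge1$ and $y<L$. Use Eq.~(\ref{Q}) with $z=L$ and $B=(e^{2u}-1)/5\delta$. Stop at $t\wedge\zeta$ or when $\lambda_y\ge B$. Until then $\nu_y/B=o(1)$, by Eq.~(\ref{local}). A step from $y$ multiplies the mean of $1-Q$ by $1+(1+o(1))\nu_y/B$. It multiplies $1-\lambda_y/4B$ by at least $1-\nu_y/3B$. The product $(1-Q)(1-\lambda_y/4B)$ is thus a submartingale up to negligible errors. It follows that $\lambda_y$ reaches $B$ with probability at most $4Q_0+o(1)$, where $Q_0$ is the initial value of $Q$.

Distinguishing whether $\max W>u$ gives $Q_0\le e^{-u^2/8H^2}+Le^u/B$. By Eq.~(\ref{local}), $c_y>u$ forces $\lambda_y\ge B$. Hence
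\[
\PP(c_y(t\wedge\zeta)>u)\le4e^{-u^2/8H^2}+24H^2e^{-u}+o(1).
\]
The average of the left side over $y$ is also at most $e^{-u}\E Z_\infty/L=O(e^{-u})$, so we may integrate in $u$ as $L\to\infty$. The spatial average of $c_y(t\wedge\zeta)$ is $\bar c=\delta(t\wedge\zeta)/L$. By convexity,
\[
\E(\bar c-\kappa H)_+\le CHe^{-\kappa^2/8}+24H^2e^{-\kappa H}+o(1).
\]
Taking $\kappa=1$ proves the first claim, and Markov's inequality proves the second.
\end{proof}

{\it Proof of part (a)} -- Put $\tau=1/(C_*mr^{2/3}\ln r)$, where $C_*\ge64$ is a large absolute constant. Suppose that $\bar T\le\tau L^2/10$.

Give step $n$ the level $k\ge0$ if $2^k\le1+La_n<2^{k+1}$. Define $\delta_k=2^{k+1}/L$, and define $t_k$ by $\delta_k\sqrt{t_k}=320(r+k)$. Within a level, $v_n$ varies by at most $C$. We can therefore cut $[0,\tau L^2)$ into intervals $J$, each of a single level $k$ and each $(\delta_k,\ell(\delta_k,t_k))$-flat, using $N_k\le Cm\ln(r+k)$ intervals at level $k$. Their total number $N$ is $O(1)$.

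Let $s$ be the first time before $\zeta$ at which the searcher is in $I$ while at least $t_k$ steps of its current interval remain. Such an interval has $t_k\le L^2/64$. For these parameters, the coefficient of $\PP(\mathcal A)$ in Lemma~\ref{trap} is $L^2e^{2r+10k}/(C2^{k+1})\ge L^2$. Summing over the levels gives $\bar T\ge L^2\PP(s<\infty)-o(L^2)$, so $\PP(s<\infty)\le0.01$.

With probability at least $0.8$ we thus have $T<\tau L^2$, $\zeta=T$ and $s=\infty$. On this event, each site of $I$ is first visited during the last $\min(|J|,t_k)$ steps of some interval $J$. These steps form a $(\delta_k,\tau_JL^2)$-window, where
\[
\tau_J=\min\left(t_k/L^2,\ |J|/L^2+\tau/N\right),\qquad\sum_J\tau_J\le2\tau.
\]
Lemma~\ref{speed} now gives, for an absolute constant $C_2$,
\begin{equation}\label{sum}
\frac1{C_2}\le\sum_J\left(\tau_J^{1/2}+2^{k(J)/3}\tau_J^{2/3}\right).
\end{equation}

Let $k_1$ be the least integer with $2^{k_1}\ge C_3mr^{4/3}\ln r$. For large $r$, the assumption on $m$ gives $k_1\le2r^{2/3}$. An interval of level $k$ contributes at most $C(r+k)^{4/3}2^{-k}$ to Eq.~(\ref{sum}). The levels above $k_1$ therefore contribute at most $C/C_3$, which is below $1/2C_2$ for a large absolute constant $C_3$. By H\"older's inequality, the other levels contribute at most
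\[
\Big(2\tau\sum_{k\le k_1}N_k\Big)^{1/2}+(2\tau)^{2/3}\sum_{k\le k_1}(2^kN_k)^{1/3}\le C\left(C_*^{-1/2}+C_*^{-2/3}\right).
\]
This contradicts Eq.~(\ref{sum}) when $C_*$ is large. \hfill$\square$\\

{\it Proof of part (b)} -- Let $\epsilon$ be a small absolute constant, and define
\begin{equation}
\kappa=\sqrt{8\ln r},\qquad H^{3/2}\sqrt{2\kappa}=\epsilon r,\qquad t_1=2\kappa L^2/H.
\end{equation}
Deposit at rate $H^2/L$ until $t_1$. Then deposit at rate $\epsilon r/L$ until the supply runs out, at a time $t_2$. For large $r$ we have $\epsilon r\le H^2\le r^{4/3}$, $t_1\le L^2$ and $t_2\le CL^2$, and the first stage uses $2\kappa HL<rL$.

The first stage has $\delta\sqrt{t_1}=\epsilon r$. The two parts of Lemma~\ref{moment} therefore give $\E Z_\infty^2\le2L^2e^{r/2}$ if $\epsilon$ is small. On $\{\zeta>t_2\}$ the whole supply has been deposited, so $Z_\infty\ge Le^r$ by Jensen's inequality. Hence $\E[Z_\infty;\zeta>t_2]\le2Le^{-r/2}$. Equation~(\ref{frozen}), with Lemma~\ref{smooth} for the event $\zeta\le t_2<T$, yields
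\begin{equation}\label{tail}
\E(T-t_2)_+\le4L^2e^{-r/2}+o(L^2).
\end{equation}
Finally, $T\le(t_1\wedge\zeta)+t_2\one\{\zeta\ge t_1\text{ or }\zeta<T\}+(T-t_2)_+$. Lemmas~\ref{smooth} and \ref{arrive} give $\bar T\le CL^2(H^{-1}+r^{-1}+e^{-r/2})$. As $H$ is of order $r^{2/3}(\ln r)^{-1/6}$, this proves (b). \hfill$\square$\\

{\it Proof of part (c)} -- For the upper bound, use the rate $\epsilon r/L$ until $t_2=L^2/\epsilon$. Lemma~\ref{moment}(i) again gives Eq.~(\ref{tail}). Lemma~\ref{arrive} with $H^2=\epsilon r$, together with Lemma~\ref{smooth}, gives $\E[T\wedge t_2]\le CL^2/\sqrt r$.

For the lower bound, let the rate be $\phi/L$, lasting until $t_1=rL^2/\phi$. Suppose that $\bar T\le\tau L^2/10$, where $\tau=1/(C_*\sqrt r)$ and $C_*$ is large. The steps before $\tau L^2$ form at most two windows, one with deposition and one without. By Lemma~\ref{speed}, the second accounts on average for at most $CL\sqrt\tau$ first visits in $I$. The first must therefore account for at least $L/10$. The same lemma then forces $\phi^{1/3}\tau^{2/3}\ge1/C$, that is, $\phi\ge C_*^2r/C$.

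Define $t_*$ by $(\phi/L)\sqrt{t_*}=320(r+\ln\phi)$. For large $C_*$ we have $t_*\le\min(t_1/2,L^2/64)$. By Lemma~\ref{trap}, the searcher enters $I$ before $t_1-t_*$ with probability at most $0.01$. This implies $\tau L^2\ge t_1/2$, and so $\phi\ge r^{3/2}$. It also implies that the last $t_*$ steps of deposition account on average for at least $L/20$ first visits in $I$. Lemma~\ref{speed} then requires $(r+\ln\phi)^{4/3}/\phi\ge1/C$. This is impossible for $\phi\ge r^{3/2}$ and large $r$. \hfill$\square$\\

{\it Proof of part (d)} -- Use the rate $\delta=H^2/L$ with $H=\epsilon r$, which lasts until $t_1=L^2/(\epsilon^2r)$. Lemma~\ref{arrive} gives $\E[t_1\wedge\zeta]\le C\epsilon t_1$. For a small absolute constant $\epsilon$, it follows that $\PP(T\le t_1/2,\ \zeta=T)\ge0.9$. Apply Lemma~\ref{trap} at the first entry time $s$ of $I$, with $t=t_1/2$ and $\mathcal A=\{s\le t_1/2,\ s<\zeta\}$. Here $\PP(\mathcal A)\ge0.9$ and $\delta\sqrt t=\epsilon r^{3/2}/\sqrt2$. Hence $\bar T\ge L^2\exp(r^{3/2}/C)$ for large $r$. \hfill$\square$

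\end{document}
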